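# On Vote Buying Through Prediction Markets When Participants Have Stakes in the Outcome

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The people best placed to forecast the decision of a committee or a legislature are often the people who will take it. A natural defense of letting them trade in a prediction market is that the market can be kept small. An automated market maker loses at most its subsidy, and a voter who cares about the decision far more than about the subsidy seems unlikely to change her vote for a share of it.

Consider, however, a majority vote among Alice, Bob and Carol on a measure worth $3$, $-2$ and $-10$ to them. Without a market the measure fails. Now let them first trade, in that order, with a logarithmic market maker whose subsidy is tiny. Alice sells two shares short at a price near zero. Bob can buy them back for almost nothing, and they pay him $2$ if the measure passes. It does pass: Alice has bought Bob's vote with her own money, and the market maker has only carried the payment. This raises the question we study: *which decision does a voting body reach once its members can trade on that decision?*

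Our starting point is the trade-then-vote game of Chakraborty and Das [2014; 2016], in which two agents, who care only about trading profit, bet on their average vote. From them we take the idea that a trader leaves the price at her successor's point of indifference. Other work treats costly manipulation of outcomes [Ottaviani and Sørensen 2007; Dai et al. 2026], mechanisms that discourage manipulation [Shi et al. 2009; Freeman et al. 2017], and outside interests in the closing price [Chen et al. 2015]. That hedging can detach a vote from the voter's interests goes back to Musto and Yilmaz [2003]. In the literature on vote trading [Casella and Macé 2021], the closest model is that of Lazrak and Zhang [2025], where outcome-contingent promises yield efficient decisions when coalitions coordinate and promises cannot be retracted. To our knowledge, the decision reached by interested voters who trade individually with a market maker has not been determined.

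We determine it for any number of agents, any monotone voting rule and any bounded-loss market maker with continuous prices. The security is winner-take-all. The agents are risk neutral, have commonly known stakes, and trade once each, in a known order and without position limits.

Our main finding is that a small market still replaces the voting rule by a different one. In a sufficiently thin market, and for generic stakes, the decision is the one that would result if *each agent voted for the combined interest of herself and everyone who traded before her*. At other liquidity levels, we bound the point at which the decision tips using an election in which these combined interests are perturbed by independent noise.

The replacement can help as well as harm. Take a thin logarithmic market and a large electorate whose stakes are i.i.d. with finite positive variance. If the mean stake is nonzero, every quota in $(0,1)$ becomes asymptotically efficient. If it is zero, majority rule attains in the limit a fraction $2\sqrt2-2\approx0.828$ of the first-best surplus, whatever the distribution of stakes.

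## 2. MODEL

Agents $1,\dots,n$ cast votes $v_i\in\{0,1\}$ on a measure. The decision is $v=f(v_1,\dots,v_n)\in\{0,1\}$, where the *voting rule* $f$ is nondecreasing and nonconstant. A set of agents is *winning* if it can force $v=1$ and *blocking* if it can force $v=0$. The rule may ignore some agents, so traders without a vote are included.

Agent $i$ receives $c_iv$ from the decision, where the *stakes* $c_i\in\mathbb R$ are common knowledge. Put
$$S_0=0,\qquad S_i=c_1+\dots+c_i .$$
The *efficient* decision is $\mathbf 1\{S_n>0\}$.

Before the vote, the agents trade in turn a security that pays $v$. We write the market scoring rule (MSR) [Hanson 2007] in cost-function form [Abernethy et al. 2013]. Moving the number of outstanding shares from $\theta$ to $\theta'$ costs $C(\theta')-C(\theta)$. We assume that the price $p=C'$ is a continuous distribution function, and let $L$ be a random variable with this distribution. Bounded loss means $\mathbb E|L|<\infty$, which we also assume. Scaling the *liquidity* by $b>0$ replaces $L$ by $bL$.

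The logarithmic MSR (LMSR) with liquidity $b$ has $p(\theta)=\Lambda(\theta/b)$, where $\Lambda(z)=1/(1+e^{-z})$. For bounded scores, such as the quadratic and spherical, the cost function is extended linearly, so that trade can continue at prices $0$ and $1$.

The market opens at $\theta_0\in\mathbb R$. For the LMSR, $\theta_0=0$ gives opening price $1/2$ and subsidy $b\ln2$. Agent $i$ sees all earlier moves, takes the market from $\theta_{i-1}$ to $\theta_i$, and has payoff
$$u_i=c_iv+\int_{\theta_{i-1}}^{\theta_i}\big(v-p(\theta)\big)\,d\theta .$$
Her *exposure* is the coefficient of $v$ in this payoff, $e_i=c_i+\theta_i-\theta_{i-1}$. We adopt two conventions.

1. She votes $1$ if $e_i>0$ and $0$ if $e_i<0$, as weak dominance prescribes. If $e_i=0$ she is indifferent, and she declares her vote when she trades.
2. If $v_1,\dots,v_i$ force $v=1$ (resp. $v=0$), she may choose $\theta_i=+\infty$ (resp. $-\infty$), which closes the market. This lets an LMSR trader quote the price $1$ or $0$ once the decision is certain.

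An *equilibrium* is a subgame perfect equilibrium, possibly mixed, of the resulting game.

The model is unchanged in form if we exchange the labels $0$ and $1$ and negate the stakes, the share counts and $L$. We call this *reflection*, and use it to prove only one half of two-sided statements.

## 3. EQUILIBRIUM ANALYSIS

Let $L_1,\dots,L_n$ be independent copies of $L$. Put $Y_i=S_i+L_i$, which has distribution function $F_i(y)=p(y-S_i)$. These variables are only a device for the analysis, since the game has no chance moves. We track the market through $x_i=\theta_i+S_i$.

LEMMA 3.1. *Agent $i$'s exposure is $x_i-x_{i-1}$. Up to a term that is fixed before she moves, her payoff equals her* gain
$$\int_{x_{i-1}}^{x_i}\big(v-F_i(y)\big)\,dy .$$

PROOF. The first claim is immediate. Substituting $\theta=y-S_i$ turns the gain into $\int_{\theta_{i-1}-c_i}^{\theta_i}(v-p)$. Hence $u_i$ minus the gain is $C(\theta_{i-1})-C(\theta_{i-1}-c_i)$. ∎

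For a string of votes $a\in\{0,1\}^n$, set $T(a)=+\infty$ if $f(a)=1$ and $T(a)=-\infty$ otherwise. For $a\in\{0,1\}^{i-1}$, set
$$T(a)=\mathbb E\,\operatorname{med}\big(T(a0),\,Y_i,\,T(a1)\big),\tag{1}$$
where med is the median of three values.

By backward induction, $T(a)$ is nondecreasing in each vote, so $T(a0)\le T(a)\le T(a1)$. It equals $+\infty$ or $-\infty$ when $a$ forces $v=1$ or $v=0$. Otherwise $T(a0)<\infty$ and $T(a1)>-\infty$, so $T(a)$ is finite. We call $T=T(\emptyset)$ the *tipping point*.

LEMMA 3.2. *A pure equilibrium exists. In every equilibrium, almost surely, the measure passes if $\theta_0<T$ and fails if $\theta_0>T$.*

PROOF. Consider the subgame after votes $a\in\{0,1\}^{i-1}$, with $x_{i-1}=x$ finite. We prove the following two claims, together with their reflections, by backward induction.

- If $x<T(a)$, every equilibrium has $v=1$ almost surely.
- If $x\le T(a)$, some pure equilibrium has $v=1$.

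If $a$ forces the decision, both are clear, since closing the market is optimal for any remaining trader.

Otherwise write $\ell=T(a0)$, $h=T(a1)$ and $F=F_i$, and suppose $x\le T(a)$. Then $x\le h$, and $G=\int_x^h(1-F)$ is finite and nonnegative. If also $\ell\le x$, the tail formula for the expectation in (1) gives
$$T(a)-x=G-\int_\ell^xF .\tag{2}$$

Let agent $i$ move to $x_i=y$. A vote of $1$ requires $y\ge x$, and a vote of $0$ requires $y\le x$. The induction hypothesis leaves five cases.

- **(A)** She votes $1$ and $y<h$. Then $v=1$, and she gains $\int_x^y(1-F)\le G$.
- **(B)** She votes $1$ and $y=h$. Her expected gain is $G-(h-x)\Pr(v=0)$. If $h=\infty$, then $v=1$ and she gains $G$.
- **(C)** She votes $1$ and $y>h$. Then $v=0$, and she gains $-\int_x^yF\le G-(h-x)$.
- **(D)** She votes $0$ and $y<\ell$. Then $v=1$, and she gains at most $0$.
- **(E)** She votes $0$ and $\ell\le y\le x$. Whatever the decision, she gains at most $\int_\ell^xF$, which is $G-(T(a)-x)$ by (2).

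No move gains more than $G$. If $x<T(a)$, then $x<h$, and moves of type (A) approach $G$. Every move after which $v=0$ has positive probability then gains strictly less than $G$. Such moves have probability zero in equilibrium, which proves the first claim.

For the second, attach a pure equilibrium to each move, choosing one with $v=1$ after (B). Then (B) gains $G$ and is a best response. ∎

For example, take two agents with no stakes who must both agree, and suppose $\mathbb EL=0$. Then $T(0)=-\infty$, $T(1)=0$ and $T=\mathbb E\min(L,0)$. Table I gives the opening price $p(T)$ below which the measure passes.

| | Logarithmic MSR | Quadratic MSR | Spherical MSR |
|---|---|---|---|
| $\theta$ at price $p$ | $\ln\frac p{1-p}$ | $2p-1$ | $\frac{2p-1}{\sqrt{p^2+(1-p)^2}}$ |
| $T$ | $-\ln2$ | $-1/4$ | $1/\sqrt2-1$ |
| $p(T)$ | $1/3$ | $3/8$ | $0.3942$ |

Table I.

Recursion (1) runs over a tree of exponential size and does not show what the market does to the voting rule. Two simpler objects do. The first is
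$$Z=\max_{W\text{ winning}}\ \min_{i\in W}S_i ,$$
so that $Z>\theta$ exactly when the votes $\mathbf 1\{S_i>\theta\}$ pass the measure. For majority rule with $n$ odd, $Z$ is the median of $S_1,\dots,S_n$. The second is the *noisy election at level $\theta$*, in which agent $i$ votes $\mathbf 1\{Y_i>\theta\}$. Let $H(\theta)$ be the probability that it passes the measure.

**Main result:** The tipping point is within a distance of $Z$ that is proportional to the liquidity and independent of the stakes. It is also bounded above by levels at which the noisy election rarely passes, and below by levels at which it rarely fails, up to explicit errors.

THEOREM 3.3. *The following hold for every voting rule and all stakes.*

*(a) We have $\mathbb E\min_iL_i\le T-Z\le\mathbb E\max_iL_i$. For the LMSR, $|T-Z|\le b\ln n$, and this bound is attained. Consequently, if $\theta_0=0$ and $S_1,\dots,S_n$ are nonzero, then for all sufficiently small liquidity every equilibrium has*
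$$v=f\big(\mathbf 1\{S_1>0\},\dots,\mathbf 1\{S_n>0\}\big).\tag{3}$$
*For the LMSR it suffices that $b\ln n<\min_{i\ge1}|S_i|$.*

*(b) Fix $\theta$ and an integrable function $\psi:[0,\infty)\to[0,1]$. If $\Pr(Y_i>\theta+u)\le\psi(u)\Pr(Y_i>\theta)$ for all $i$ and all $u\ge0$, then*
$$\int_0^{(T-\theta)_+}\psi\ \le\ H(\theta)\int_0^\infty\psi .$$
*If instead $\Pr(Y_i<\theta-u)\le\psi(u)\Pr(Y_i<\theta)$ for all $i$ and $u\ge 0$, the same inequality holds with $(\theta-T)_+$ and $1-H(\theta)$.*

*(c) For the LMSR, put $R=\max_{i\ge1}|S_i-\theta|+2b$. Then*
$$T\le\theta+R\,H(\theta)\ \text{ if }H(\theta)\le\tfrac25,\qquad T\ge\theta-R\,\big(1-H(\theta)\big)\ \text{ if }H(\theta)\ge\tfrac35 .$$

PROOF. (a) Define $Z(a)$ by recursion (1) with $S_i$ in place of $Y_i$. For $\ell\le h$, we have $\operatorname{med}(\ell,s,h)>\theta$ exactly when either $s>\theta$ and $h>\theta$, or $s\le\theta$ and $\ell>\theta$. By induction, $Z(a)>\theta$ exactly when $a$, followed by the votes $\mathbf 1\{S_j>\theta\}$, passes the measure. Thus $Z(\emptyset)=Z$. This is the median decomposition of a lattice polynomial [Marichal 2009].

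Let $m_1=\mathbb EL$ and $m_k=\mathbb E\max(L,m_{k-1})$, the classical optimal stopping values [Moser 1956]. We claim that $T(a)\le Z(a)+m_k$ when $k\ge1$ agents remain. For $k=1$, either both sides are the same infinity or both equal $S_n+\mathbb EL$. For $k\ge2$, the median is monotone and commutes with translations, so the induction hypothesis gives
$$\operatorname{med}\big(T(a0),S_i+L_i,T(a1)\big)\le Z(a)+\max(L_i,m_{k-1}).$$
Taking expectations proves the claim. Jensen's inequality and induction give $m_n\le\mathbb E\max_iL_i$.

For the LMSR, $\mathbb EL=0$ and $\mathbb E\max(L,m)=b\ln(1+e^{m/b})$, so $m_k=b\ln k$. If all stakes are zero and one vote suffices to pass, then $Z=0$ and $T=m_n$, so the bound is attained. The lower bounds follow by reflection.

Finally, $Z$ is one of $S_1,\dots,S_n$. Once $|T-Z|<\min_{i\ge1}|S_i|$, the numbers $T$ and $Z$ have the same sign, and Lemma 3.2 gives (3).

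(b) Put $\varphi(r)=\int_0^r\psi$ and $r(a)=(T(a)-\theta)_+$. Let $H_a$ be the probability that the noisy election passes when its first votes are fixed at $a$. We show by backward induction that
$$\varphi(r(a))\le\varphi(\infty)H_a .$$
If $a$ forces the decision, this is an equality. Otherwise let agent $i$ be next, and write $t=\Pr(Y_i>\theta)$, $r_0=r(a0)<\infty$ and $r_1=r(a1)$. Jensen's inequality applied to (1) gives
$$\begin{aligned}
r(a)&\le\mathbb E\operatorname{med}\big(r_0,(Y_i-\theta)_+,r_1\big)\\
&=r_0+\int_{r_0}^{r_1}\Pr(Y_i>\theta+u)\,du\\
&\le r_0+t\big(\varphi(r_1)-\varphi(r_0)\big).
\end{aligned}$$
Since $\varphi$ is nondecreasing and $1$-Lipschitz,
$$\varphi(r(a))\le(1-t)\varphi(r_0)+t\varphi(r_1)\le\varphi(\infty)\big((1-t)H_{a0}+tH_{a1}\big)=\varphi(\infty)H_a .$$
Take $a=\emptyset$. The second statement is the reflection of the first.

(c) Let $D=\max_{i\ge1}|S_i-\theta|$. For the logistic distribution,
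$$\frac{\Pr(Y_i>\theta+u)}{\Pr(Y_i>\theta)}\le\big(1+e^{(S_i-\theta)/b}\big)e^{-u/b}\le2e^{(D-u)/b}.$$
So (b) applies with $\psi(u)=\min\{1,2e^{(D-u)/b}\}$. This function equals $1$ on $[0,A]$, where $A=D+b\ln2$, and its integral is $A+b\le R$. Hence
$$\min\{(T-\theta)_+,A\}\le H(\theta)(A+b).$$
Because $A>2b/3$, the right side is less than $A$ when $H(\theta)\le2/5$. This proves the first bound, and reflection gives the second. ∎

In the opening example, $(S_1,S_2,S_3)=(3,1,-9)$ and $Z=1$. The measure therefore passes in every equilibrium whenever $\theta_0=0$ and $b<1/\ln3$, although it is inefficient and a majority opposes it. Reducing the subsidy further does not help. Limiting each trade to fewer than $|c_i|$ shares would help, because every exposure would then keep the sign of the stake.

Formula (3) describes the decision, not the ballots. In the equilibrium built in Lemma 3.2, every agent who trades votes with the side that wins. We now examine the decision from three perspectives.

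### 3.1 Influence of the trading order

By varying the order of trade in a thin market, one obtains exactly the decisions on which some decisive coalition could agree using side payments.

COROLLARY 3.4. *Suppose that $\theta_0=0$, that no nonempty set of agents has total stake zero, and that the liquidity is small enough for (3) to hold in every trading order.*

*(i) Some order passes the measure if and only if some winning set has positive total stake. Some order defeats it if and only if some blocking set has negative total stake. In particular, some order gives the efficient decision.*

*(ii) Under majority rule with $n$ odd, at least one of any order and its reverse gives the efficient decision.*

PROOF. (i) Suppose a winning set $W$ has positive total stake. Let its members trade first, in decreasing order of stake. Their running averages are nonincreasing and the last is positive. So all their partial sums are positive, and (3) gives $v=1$.

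Conversely, suppose $v=1$, and let $j$ be the last position with $S_j>0$. The first $j$ traders contain a winning set by (3), and their total stake is $S_j>0$. Reflection gives the statement about blocking sets. The set of all agents is both winning and blocking, which gives the last claim.

(ii) By reflection, assume $S_n>0$. The partial sums of the reverse order are $S_n-S_i$ for $0\le i<n$. For each $1\le i<n$, at least one of $S_i$ and $S_n-S_i$ is positive, and both orders end with $S_n$. Together the two orders have at least $n+1$ positive partial sums, so one of them has at least $(n+1)/2$. ∎

Under these assumptions, majority rule with a uniformly random, publicly drawn order is efficient with probability at least $1/2$ for every profile of stakes. Voting without a market has no such guarantee.

### 3.2 Efficiency of decisions

In this subsection the market is an LMSR with liquidity $b_n$ and $\theta_0=0$. The measure needs $k_n$ of the $n$ votes, where $k_n/n\to q\in(0,1)$. For a continuous function $w$ on $[0,1]$, put
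$$M_\beta(w)=\int_0^1\Lambda\big(w(t)/\beta\big)\,dt\quad(\beta>0),\qquad M_0(w)=\int_0^1\mathbf 1\{w(t)>0\}\,dt .$$

LEMMA 3.5. *Suppose that, for some scales $\lambda_n>0$ and some continuous $w$,*
$$b_n/\lambda_n\to\beta\in[0,\infty)\qquad\text{and}\qquad\max_{1\le i\le n}|S_i/\lambda_n-w(i/n)|\to0 .$$
*If $\beta=0$, suppose also that the zero set of $w$ has measure zero. Then for all large $n$, $T>0$ if $M_\beta(w)>q$, and $T<0$ if $M_\beta(w)<q$.*

PROOF. Scaling the stakes and the liquidity by a common factor scales $T$ by that factor, so we may take $\lambda_n=1$. Suppose $M_\beta(w)<q$.

In the noisy election at level $-\delta$, the expected share of votes in favor is $\frac1n\sum_i\Lambda((S_i+\delta)/b_n)$. If $\beta>0$, this tends to $M_\beta(w+\delta)$. If $\beta=0$, its upper limit is at most the measure of $\{w\ge-\delta\}$, by Fatou's lemma. Both quantities tend to $M_\beta(w)$ as $\delta\downarrow0$.

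Fix $\delta>0$ for which the upper limit is below $q$. Chebyshev's inequality gives $H(-\delta)\to0$. Since $R$ stays bounded, Theorem 3.3(c) gives $T\le-\delta+o(1)$. The other case follows by reflection. ∎

Payments in the market are transfers, so total surplus, including the market maker's, is $S_nv$.

THEOREM 3.6. *In the setting of this subsection, let the stakes be i.i.d. with mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and publicly observed before trading. Suppose $b_n/(\sigma\sqrt n)\to\beta\in[0,\infty)$. The following hold for any choice of equilibria.*

*(i) If $\mu\ne0$, the decision is efficient with probability tending to $1$.*

*(ii) If $\mu=0$ and $B$ is a standard Brownian motion, then*
$$\frac{\mathbb E[S_nv]}{\mathbb E[(S_n)_+]}\ \longrightarrow\ \eta(q,\beta)=\sqrt{2\pi}\;\mathbb E\big[B_1\mathbf 1\{M_\beta(B)>q\}\big].$$
*Moreover,*
$$\eta(q,0)=2\big(\sqrt q+\sqrt{1-q}-1\big),\qquad\lim_{\beta\to\infty}\eta(\tfrac12,\beta)=\frac{\sqrt3}2 .$$

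PROOF. (i) By the strong law of large numbers, Lemma 3.5 applies almost surely with $\lambda_n=n$, $w(t)=\mu t$ and limiting liquidity $0$. Since $M_0(w)=\mathbf 1\{\mu>0\}$, both $T$ and $S_n$ eventually have the sign of $\mu$.

(ii) We use the following classical facts [Lévy 1939; Revuz and Yor 1999]. Let $g$ be the last zero of $B$ before time $1$. Let $U$ be the fraction of $[0,g]$ on which $B$ has the sign opposite to that of $B_1$. Then $g$, $U$, the sign of $B_1$ and $|B_1|/\sqrt{1-g}$ are independent. The variable $g$ has density $1/(\pi\sqrt{g(1-g)})$, and $U$ is uniform on $[0,1]$.

First, $\Pr(M_\beta(B)=q)=0$. For $\beta=0$, this holds because $M_0(B)$ equals $1-gU$ if $B_1>0$ and $gU$ if $B_1<0$. For $\beta>0$, condition on the bridge $B_t-tB_1$, which is independent of $B_1$. Then $M_\beta(B)$ is strictly increasing in $B_1$, so it has no atoms.

By Donsker's theorem and the Skorokhod representation, we may assume that the walks scaled by $\lambda_n=\sigma\sqrt n$ converge uniformly to $B$ almost surely. The zero set of $B$ has measure zero. Lemmas 3.5 and 3.2 therefore give $v\to\mathbf 1\{M_\beta(B)>q\}$ almost surely. The variables $S_n/\lambda_n$ have second moment $1$ and so are uniformly integrable. As $\mathbb E(B_1)_+=1/\sqrt{2\pi}$, the limit formula follows.

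To evaluate it at $\beta=0$, let $\Pr^*$ be the law reweighted by $|B_1|/\mathbb E|B_1|$. Splitting according to the sign of $B_1$ gives
$$\eta(q,0)={\Pr}^*(gU<1-q)-{\Pr}^*(gU>q).$$
Under $\Pr^*$, the variable $g$ has density $1/(2\sqrt g)$, and $U$ is still uniform and independent of $g$. Hence
$${\Pr}^*(gU>s)=\int_s^1\Big(1-\frac sg\Big)\frac{dg}{2\sqrt g}=(1-\sqrt s)^2 .$$
So $\eta(q,0)=1-(1-\sqrt{1-q})^2-(1-\sqrt q)^2$, which is the stated value.

As $\beta\to\infty$, we have $4\beta\,(M_\beta(B)-\frac12)\to I=\int_0^1B_t\,dt$. The pair $(B_1,I)$ is centered Gaussian with correlation $\sqrt3/2$. By dominated convergence, $\eta(\frac12,\beta)\to\sqrt{2\pi}\,\mathbb E[B_1\mathbf 1\{I>0\}]=\sqrt3/2$. ∎

Any fixed subsidy has $\beta=0$. The best quota when $\mu=0$ is then $q=1/2$, with efficiency $2\sqrt2-2$.

Compare this with voting without a market, where $v_i=\mathbf 1\{c_i>0\}$. If $\mu>0$ but $\Pr(c_i>0)<q$, that vote rejects an efficient measure with probability tending to $1$. Opening an LMSR with any fixed subsidy reverses the result.

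If $\mu=0$ and $\Pr(c_i>0)=1/2$, the bivariate central limit theorem shows that simple majority without a market has limiting efficiency $\mathbb E|c_i|/\sigma$. This is $\sqrt{2/\pi}\approx0.798$ for Gaussian stakes and $1$ for stakes $\pm1$. In this case a thin market raises the limiting surplus exactly when $\mathbb E|c_i|/\sigma<2\sqrt2-2$, that is, when voters differ enough in how much they care.

### 3.3 Influence of the opening price

When the agents have no stakes, the opening price is a self-defeating forecast. Say that rules $f_n$ have a *sharp threshold at* $q\in(0,1)$ if independent votes, each in favor with probability $t$, pass the measure with probability tending to $0$ for $t<q$ and to $1$ for $t>q$. The quota rules above are examples.

COROLLARY 3.7. *Suppose all stakes are zero and the rules $f_n$ have a sharp threshold at $q$. Fix any market maker of Section 2 and an opening price $p_0=p(\theta_0)\in(0,1)$. For all large $n$, in every trading order and every equilibrium, the measure passes if $p_0<1-q$ and fails if $p_0>1-q$.*

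PROOF. Suppose $p_0>1-q$, and choose $\theta<\theta_0$ with $p(\theta)>1-q$. In the noisy election at level $\theta$, each agent votes in favor with probability $1-p(\theta)\in(0,q)$. So $H(\theta)\to0$, and $H(\theta)$ does not depend on the order.

Apply Theorem 3.3(b) with $\psi(u)=\Pr(L>\theta+u)/\Pr(L>\theta)$. This function is integrable and continuous, does not depend on $n$, and has $\psi(0)=1$. Hence $(T-\theta)_+\to0$, and eventually $T<\theta_0$. The other case follows by reflection. ∎

For the LMSR with no stakes, the prices $P(a)=p(T(a))$ turn (1) into
$$P(a)=\frac{P(a1)}{1+P(a1)-P(a0)} .$$
This is the recursion for threshold budgets in the *poorman* bidding games of Lazarus et al. [1999]; Avni et al. [2018] relate the mean-payoff version of those games to biased coin tossing. Suppose $j$ more votes in favor would pass the measure and $r$ more against would defeat it. Then $P=r/(j+r)$ solves the recursion. A rule requiring $k$ of $n$ votes thus tips at the opening price $(n-k+1)/(n+1)$: the measure fails if the market opens above this price and passes if it opens below.
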